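# Training a Whole ELM Network at Nearly the Cost of Evaluating It: A Stability Theorem for Its Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output weight of an extreme learning machine (ELM) can be assembled from those of its subnetworks, but the known assembly still takes cubic time. We give a criterion under which recursion on subnetworks removes this cost, however small the regularization is. We first prove that, for independent hidden neurons with finite second moments, the overlap of a subnetwork with the rest of the network is controlled by the overlaps of single neurons. This holds for all subnetworks at once, and for every activation and data set. We then develop a hierarchical algorithm and an incremental algorithm, which together compute the whole network's solution with polylogarithmically many passes over the data. Consider, for example, $m$ random ReLU neurons whose hyperplanes cross the region populated by $n\ge m^{1+\eta}$ random inputs, in fixed dimension $d\ge4$. Training then takes time $n^\eta((nm)^{d/(d+1)}+n)$ up to logarithms, which is less than the number of entries of the hidden layer matrix.

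## I. Introduction

Large data sets call for wide models, and wide models are expensive to fit. The ELM [1] draws its hidden layer at random, so only a linear least squares problem remains. With $n$ samples and $m$ neurons, the usual solution takes $O(nm^2+m^3)$ operations and at least $m^2$ memory. Evaluating the network on the same data takes only $O(nm)$ operations and linear memory.

Several lines of work address this gap. Tu et al. [2] expressed the whole network's weight as a linear transformation of its subnetworks' weights. Their transformation inverts a Schur complement of order $m/2$, and they left for future work the criteria for training a large ELM recursively. Row sampling reduces the cost to $\tilde O(nm+m^\omega)$, where $\omega$ is the exponent of matrix inversion [3]. Dereziński and Sidford [4] obtained $\tilde O(nm+m^2\bar\kappa+s^\omega)$, where $\bar\kappa$ is a generalized mean of the ratios $\sigma_i/\sigma_{\min}$ over $i>s$. Random neurons often nearly coincide, which can make $\bar\kappa$ a power of $m$. Jambulapati et al. [5] compute nearly optimal diagonal scalings, at a cost polynomial in the best scaled condition number.

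On the probabilistic side, random features approximate their kernel when the regularization is large enough [6], [7]. For smaller regularization, the tail of the spectrum is known to act as an implicit ridge under sub-Gaussian or hypercontractive assumptions [8], [9]. Spectral and stability estimates for ReLU networks in terms of the separation of the neurons are given in [10], [11].

In this paper we prove that an implicit ridge exists on all but a controlled set of neurons, assuming only independence and second moments (Theorem 1). This yields a criterion for recursive training (Theorem 2) and a solver that locates the exceptional neurons by itself (Theorem 3). We verify the criterion for threshold, ReLU and radial neurons placed inside the populated region. For ReLU with $d\ge2$, the term $m^\omega$ falls to $m^{2+\eta}+(m^2/n)^\omega$ (Theorem 4). For ReLU with $d\ge4$, training almost matches the cost of evaluation by range searching (Theorem 5).

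Section II fixes notation and Section III proves the stability theorem. Section IV develops the algorithms, Section V treats concrete activations, and Section VI concludes.

## II. A Brief Review of the ELM and of the Tools Used

Fix inputs $x_1,\dots,x_n$ and targets $y\in\mathbb R^n$. Several outputs are handled one at a time. A neuron with random parameters $(a,b)$ gives the vector $h=(g(x_i;a,b))_{i\le n}$, and we assume $\mathbb E\|h\|^2<\infty$. The hidden layer matrix $H$ has $m$ independent copies $h_1,\dots,h_m$ as columns. For $\lambda>0$ the output weight is

$$W=(H^TH+\lambda I)^{-1}H^Ty. \tag{1}$$

Our costs are polylogarithmic in $1/\lambda$. They therefore cover the Moore–Penrose solution too, with polylogarithmic dependence on the condition number.

Put $L=\log(em)$ and $\Sigma=\mathbb E\,hh^T$. The leverage of a neuron and the effective dimension of a matrix are

$$\ell_\gamma(h)=h^T(\Sigma+\gamma I)^{-1}h,\qquad \operatorname{df}(F,\gamma)=\sum_i\frac{\sigma_i(F)^2}{\sigma_i(F)^2+\gamma}.$$

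For $c\ge1$,

$$\operatorname{df}(F,\gamma/c)\le c\operatorname{df}(F,\gamma),\qquad \mathbb E\operatorname{df}(H,m\gamma)\le\mathbb E\,\ell_\gamma(h). \tag{2}$$

The second inequality is Jensen's inequality for the concave function $X\mapsto\operatorname{tr}X(X+\gamma I)^{-1}$.

Write $X\approx_cY$ for $c^{-1}Y\preceq X\preceq cY$. We count exact arithmetic operations and use four standard tools.

**(T1) Chebyshev iteration.** Let $G,B\succ0$, with the spectrum of $BG$ in a known interval $[c,c\kappa]$. Then $O(\sqrt\kappa\log(2/\epsilon))$ products with $B$ and $G$ apply a fixed symmetric matrix $\approx_{1+\epsilon}G^{-1}$.

**(T2) Random projection.** All $N$ squared column norms of a matrix can be estimated within a factor $3/2$, with failure probability $\zeta$, from $O(\log(N/\zeta))$ products of its transpose with random vectors.

**(T3) Matrix Chernoff bound** [12]. Let $X_i\succeq0$ be independent matrices of order $N$, with $\|X_i\|\le\rho$ and $\sum\mathbb EX_i=I$. Then $\sum X_i\approx_2I$ except with probability $2Ne^{-1/(8\rho)}$.

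**(T4) Row sampling** [13], [14]. Suppose the scores $f_i^T(F^TF+\gamma I)^{-1}f_i$ of the rows of $F$ are known within constant factors. Sampling and rescaling rows gives $F'$ with

$$F'^TF'+\gamma I\approx_2F^TF+\gamma I.$$

It has $O((1+\operatorname{df}(F,\gamma))\log(N/\zeta))$ rows. Here $N$ bounds both dimensions of $F$ and $\zeta$ is the failure probability.

## III. Relationship Between a Subnetwork and the Rest of the Network

A subnetwork is a set $Q$ of neurons. Merging it with the other neurons is ill conditioned when they can almost reproduce one of its outputs. The following theorem confines this difficulty to a single exceptional set.

**Theorem 1.** *For every $\gamma,M>0$ there is a random set $T$ of neurons with*

$$\mathbb E|T|\le m\Pr[\ell_\gamma(h)<M]+3200L^2\frac{m^2}{M}+1$$

*such that*

$$\|Hw\|^2\ge\frac{\gamma M}{16}\sum_{j\notin T}w_j^2\qquad\text{for all }w\in\mathbb R^m. \tag{3}$$

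The weights on $T$ are unrestricted in (3). Hence the Schur complement used in [2] is at least $(\gamma M/16)I$ for every subnetwork that avoids $T$. This is stronger than finding a well-conditioned subset of the columns, as in [15].

The term $m^2/M$ is sharp up to logarithms. To see this, take $h$ uniform on $2M$ basis vectors and $\gamma=1/(2M)$, and count repeated columns.

Single-column distances are a standard tool for invertibility [16]. We pass from them to all subnetworks by a margin version of the perceptron argument [17].

*Proof.* Let $u_j=(\Sigma+\gamma I)^{-1/2}h_j$, and let $U$ have these columns. Then

$$\mathbb E\,u_ju_j^T\preceq I,\qquad \|u_j\|^2=\ell_\gamma(h_j),\qquad \|Hw\|^2\ge\gamma\|Uw\|^2 .$$

Put $\tau=M/(3200L^2)$. If $\tau<m$, take all neurons for $T$. Assume from now on that $\tau\ge m$.

Let $P_{-Q}$ be the orthogonal projection onto $V_{-Q}=\operatorname{span}\{u_i:i\notin Q\}$, and set

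$$S=\{j:\|P_{-\{j\}}u_j\|^2\le\tau\}.$$

Independence gives $\mathbb E\|P_{-\{j\}}u_j\|^2\le m$, so $\Pr[j\notin S]\le m/\tau$. We claim that, with probability at least $1-1/m$,

$$\|P_{-Q}U_Q\|^2\le200\tau L^2=M/16\qquad\text{for every }Q\subseteq S. \tag{4}$$

Put $t=200\tau L$. Call a set $Q\subseteq S$ of size $q\ge1$ *flat* if some unit vector $v\in V_{-Q}$ has $\langle v,u_j\rangle^2\ge t/q$ for all $j\in Q$. We first show that flat sets are unlikely to exist.

Fix any set $Q$ of size $q$ and signs $\varepsilon_j$ for $j\in Q$. Put $z_j=\varepsilon_jP_{-Q}u_j$ and $\mu=\sqrt{t/q}$. Starting from $s=0$, visit the indices of $Q$ in increasing order. *Update* $s\leftarrow s+z_j$ whenever $\langle s,z_j\rangle\le\mu\|s\|/2$.

Suppose that $Q$ is flat with witness $v$, and that $\varepsilon_j$ is the sign of $\langle v,u_j\rangle$. Then $\langle v,z_j\rangle\ge\mu$. Also $\|z_j\|^2\le\tau$, because $V_{-Q}\subseteq V_{-\{j\}}$. At an update,

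$$\|s+z_j\|^2\le(\|s\|+\mu/2)^2+\tau .$$

By induction, after $b$ updates,

$$b\mu\le\langle v,s\rangle\le\|s\|\le b\mu/2+\sqrt{b\tau}.$$

Thus $b\le4\tau/\mu^2=q/(50L)$. The first index always causes an update, so $q\ge50L$.

Now consider the same procedure for fixed $Q$ and fixed signs, without assuming flatness. When $j$ is visited, $s$ lies in $V_{-Q}$. It depends only on the neurons outside $Q$ and on those already visited. If there is no update, then $s\ne0$ and $|\langle s/\|s\|,u_j\rangle|>\mu/2$. By Markov's inequality, this has conditional probability at most $4/\mu^2\le q/(50m)$.

Take a union bound over $Q$, the signs and the set of updates. A flat set of size $q$ exists with probability at most

$$\Big(\frac{em}q\Big)^q4^q\Big(\frac q{50m}\Big)^{q-q/(50L)}\le\Big(\frac{4e}{50}\Big)^q(50m)^{q/(50L)}\le4^{-q},$$

where we used $\log(50m)\le4L$. The sum over $q\ge50L$ is less than $1/m$.

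Suppose that no flat set exists. Take $Q\subseteq S$ and a unit vector $v\in V_{-Q}$. The $q$-th largest of the numbers $\langle v,u_j\rangle^2$, $j\in Q$, is less than $t/q$. Otherwise the top $q$ indices would form a flat set $Q'$, since $v\in V_{-Q}\subseteq V_{-Q'}$. Summing over $q$ gives $\|U_Q^Tv\|^2\le tL$, which proves (4).

If (4) fails, let $T$ contain all neurons. Otherwise let $T$ be the complement of $S'=\{j\in S:\|u_j\|^2\ge M\}$. The bound on $\mathbb E|T|$ follows.

It remains to prove (3) when (4) holds. Fix $w$. The average of $\|U_Qw_Q\|^2$ over all subsets $Q\subseteq S'$ is at least $\frac14\sum_{j\in S'}w_j^2\|u_j\|^2$. So some $Q\subseteq S'$ has $\|U_Qw_Q\|\ge\frac12\sqrt M\|w_{S'}\|$. For this $Q$,

$$\|Uw\|\ge\|(I-P_{-Q})U_Qw_Q\|\ge\Big(\frac12-\frac14\Big)\sqrt M\,\|w_{S'}\|. \qquad\square$$

We now isolate the property that the algorithms need. Let $A,p\ge1$ and $1\le R\le m$. Call $H$ **$(A,p,R)$-graded** if, for every $r\in\{1,2,4,\dots\}$ with $r\le R$, there are $\theta_r>0$ and a set $T_r$ of at most $Am/r$ neurons such that

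$$\|Hw\|^2\ge\theta_r\sum_{j\notin T_r}w_j^2\ \text{ for all }w,\qquad \operatorname{df}(H,\theta_rr^p)\le Am/r. \tag{5}$$

A graded matrix may be singular. Theorem 1 turns gradedness into a condition on the law of one neuron.

**Theorem 2.** *Let $A,\nu\ge1$, $\gamma_*>0$ and $1\le R\le m$. Suppose that for $1\le r\le R$,*

$$\mathbb E\,\ell_{\gamma_*r^{\nu}}(h)\le\frac{Am}r,\qquad \Pr\Big[\ell_{\gamma_*r^{-\nu}}(h)<\frac{mr}A\Big]\le\frac Ar. \tag{6}$$

*Then $H$ is $(O(A^2L^4),\,2\nu-1,\,R)$-graded with probability at least $1-1/L$.*

The first condition in (6) is the usual capacity condition for eigenvalues decaying like $i^{-\nu}$. The second is a matching lower bound for most neurons.

*Proof.* Apply Theorem 1 with $\gamma=\gamma_*r^{-\nu}$ and $M=mr/A$. This gives $\theta_r=m\gamma_*r^{1-\nu}/(16A)$ and $\mathbb E|T_r|=O(AL^2m/r)$. By (2),

$$\mathbb E\operatorname{df}(H,\theta_rr^{2\nu-1})\le16A^2m/r.$$

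Apply Markov's inequality to both quantities at the $O(L)$ dyadic values of $r$. $\square$

## IV. Applications of the Theorem

Let $\mu_0\ge\|H\|^2$ be a known bound of the form $2^i\lambda$ with $i\ge0$. For an accuracy $\epsilon\in(0,1)$, put $\Lambda=\log(4nm\mu_0/(\lambda\epsilon))$. The notation $\tilde O$ hides powers of $\Lambda$, whose exponents may depend on the fixed parameters $p$ and $\eta$. Let $\omega\in[2,3]$ be any exponent for inverting positive definite matrices. The choice $\omega=3$ is allowed.

Suppose a matrix–vector product with $H$, $H^T$ or any of their submatrices costs at most $\mathcal T\ge n+m$. Suppose it costs $O(s^\beta)$, with $\beta\in[1,2]$, when the submatrix has at most $s$ rows and columns. In fixed input dimension, direct evaluation gives $\mathcal T=O(nm)$ and $\beta=2$ without storing $H$.

**Theorem 3.** *Fix $p\ge1$ and $\eta>0$. If $H$ is $(A,p,R)$-graded, a randomized algorithm finds $\hat W$ with $\|\hat W-W\|\le\epsilon\|W\|$, with probability at least $1-1/n$, in time*

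$$\tilde O\Big(\mathcal T+A^3\big[m^{\beta+\eta}+m^{2+\eta}R^{p/2-2}+(m/R)^\omega\big]\Big). \tag{7}$$

*Apart from the workspace of the multiplication routine, it uses $\tilde O(n+m+(Am/R)^2)$ memory. It is not given $\Sigma$, $\theta_r$ or $T_r$.*

The proof has two parts. The first trains a network in which each neuron has its own penalty. The second finds penalties that are large enough for the first part, yet small enough to precondition (1). There are $\tilde O(1)$ random steps. We run each with failure probability $e^{-C\Lambda}$ and assume below that all succeed.

### A. Hierarchical Network Training Algorithm

The recursion follows the primal–dual preconditioning chains of [4], with sampling scores obtained as in [13], [14]. Every matrix in it is a *piece*, meaning a submatrix of $H$ with rescaled rows and columns. A piece is a subnetwork evaluated on a subsample.

An *inverter* for $(F,\gamma)$ is a pair of routines that apply fixed symmetric matrices $\approx_2(F^TF+\gamma I)^{-1}$ and $\approx_2(FF^T+\gamma I)^{-1}$. Either routine gives the other through

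$$(FF^T+\gamma I)^{-1}=\gamma^{-1}\big(I-F(F^TF+\gamma I)^{-1}F^T\big). \tag{8}$$

Indeed, a relative error $\epsilon'$ in the inner inverse causes a relative error at most $\epsilon'(1+\|F\|^2/\gamma)$ in (8). All pairs below have $\log(1+\|F\|^2/\gamma)=O(\Lambda)$, with known bounds. By (T1), the conversion therefore takes $\tilde O(1)$ calls and products.

**Lemma 1.** *Let $D\succeq\lambda I$ be diagonal and $F_0=HD^{-1/2}$. Suppose $\operatorname{df}(F_0,s^p)=\tilde O(Am/s)$ uniformly for $1\le s\le R$. Then an inverter for $(F_0,1)$ can be built and applied within the bounds of Theorem 3.*

*Proof.* Say that a pair $(F,\gamma)$ has *level* $r$ if

$$\operatorname{df}(F,\gamma s^p)=\tilde O\big(Am/(rs)\big)\qquad\text{for }1\le s\le R/r .$$

Call it *small* if, in addition, both dimensions of $F$ are $\tilde O(Am/r)$. The recursion will have bounded depth, so the hidden factors remain polylogarithmic.

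*Shrinking a piece.* Let $(F,\gamma)$ have level $r$. Let $\gamma'$ descend through the values $2^i\gamma$ to $\gamma$. We start above $\|F\|^2$, where $I/\gamma'$ is an inverter.

Suppose we have $B\approx_2G^{-1}$, where $G=F^TF+2\gamma'I$. The squared column norms of

$$\begin{bmatrix}F\\ \sqrt{2\gamma'}\,I\end{bmatrix}BF^T$$

are $f_i^TBGBf_i$. These are within constant factors of the row scores at $\gamma'$. By (T2) and (T4), we obtain a piece $F'$ with $\tilde O(Am/r)$ rows and $F'^TF'+\gamma'I\approx_2F^TF+\gamma'I$.

Since $\sigma_i(F')^2\le2\sigma_i(F)^2+\gamma'$,

$$\operatorname{df}(F',\gamma's^p)\le2\operatorname{df}(F,\gamma's^p)+\operatorname{rank}(F')\,s^{-p}.$$

As $p\ge1$, the pair $(F',\gamma')$ has level $r$. An inverter for it gives one for $(F,\gamma')$, by (T1) and (8). The inverter at $2\gamma'$ is then discarded.

Apply the same reduction to $F'^T$. Altogether, building an inverter at level $r$ takes $\tilde O(1)$ products, and $\tilde O(1)$ constructions and applications of inverters for small pairs of level $r$. Applying it takes $\tilde O(1)$ products and $\tilde O(1)$ such applications.

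*Passing to the next level.* Put $J=\lceil p/(2\eta)\rceil$ and $\rho=R^{1/J}$, so that $\rho^{p/2}\le m^\eta$. If $(F,\gamma)$ is small of level $\rho^i$ with $i<J$, then $(F,\rho^p\gamma)$ has level $\rho^{i+1}$. By (T1), $O(\rho^{p/2})$ calls to an inverter for the latter give one for the former. Small pairs of level $R$ are inverted directly.

*Cost.* Let $a_i$ and $b_i$ be the costs of applying and building an inverter for a small pair of level $\rho^i$. With $t_i=(Am/\rho^i)^\beta$,

$$a_i=\tilde O\big(\rho^{p/2}(t_i+a_{i+1})\big),\qquad b_i=\tilde O(t_i+a_{i+1}+b_{i+1}).$$

At the last level, $a_J=\tilde O((Am/R)^2)$ and $b_J=\tilde O((Am/R)^\omega)$.

The function $r^{p/2}(m/r)^\beta$ is largest at $r=1$ or $r=R$, so it is at most $m^\beta+m^2R^{p/2-2}$. Unrolling the recurrences and adding $\tilde O(\mathcal T)$ for shrinking $F_0$ gives (7). At any time we store $\tilde O(1)$ vectors and $\tilde O(1)$ inverses from the last level. $\square$

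### B. Incremental Penalty Reduction Algorithm

The next algorithm adapts spectral filtering from robust statistics [18], [19]. Let $q$ be the least even integer with $2^q\ge4m$. Start with $\mu=\mu_0$ and $D=\mu_0I$. For the current values, define

$$G=H^TH+\mu I,\qquad X=D^{1/2}G^{-1}D^{1/2},\qquad s_j=(X^q)_{jj},\qquad \Phi=\sum_js_j .$$

Repeat the following steps.

1. Estimate every $s_j$ by some $\tilde s_j$, within a factor 2.
2. If $\sum_j\tilde s_j\le2\cdot4^qm$ and $\mu=\lambda$, stop. If this inequality holds and $\mu>\lambda$, halve $\mu$ and return to step 1.
3. Group the neurons with $D_j>\mu$ by the value of $D_j$ and by $\lfloor\log_2\tilde s_j\rfloor$. Take the group $Q$ with the largest total estimated score. Halve $D_j$ for all $j\in Q$.

*The penalties give a preconditioner.* When the test in step 2 passes, $\Phi\le4^{q+1}m$, so $\|X\|\le8$. Halving $\mu$ at most doubles $\|X\|$, and step 3 cannot increase it. Hence $\mu I\preceq D\preceq16G$ at all times, and

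$$G\preceq H^TH+D\preceq17G. \tag{9}$$

By (T1), an inverter for $(HD^{-1/2},1)$ then applies $G^{-1}$ to relative accuracy $e^{-C\Lambda^2}$ with $\tilde O(1)$ calls. The spectrum of $X$ lies in $[\lambda/(2\mu_0),16]$. So this accuracy suffices to estimate $s_j=\|X^{q/2}e_j\|^2$ by (T2). At termination it also gives $\hat W$.

*There are few iterations.* Step 3 is reached only if $\Phi\ge4^qm$. Let $D^*$ be any diagonal matrix with $0\preceq D^*\preceq G$. Then $D^{-1/2}D^*D^{-1/2}\preceq X^{-1}$, and Hölder's inequality gives

$$\sum_js_j\frac{D_j^*}{D_j}\le\operatorname{tr}X^{q-1}\le m^{1/q}\Phi^{1-1/q}\le\frac\Phi4 . \tag{10}$$

Taking $D^*=\mu I$ shows that the neurons with $D_j>\mu$ carry score at least $3\Phi/4$. There are $O(\Lambda)$ values of $D_j$ and $O(\Lambda^2)$ dyadic ranges of scores. Hence $\sum_{j\in Q}s_j\ge\Phi/K$ for a fixed $K=O(\Lambda^3)$.

Step 3 replaces $X$ by $E^{1/2}XE^{1/2}$, where $E$ is diagonal with entries $1/2$ on $Q$ and $1$ elsewhere. The Lieb–Thirring inequality [20] gives

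$$\operatorname{tr}(E^{1/2}XE^{1/2})^q\le\operatorname{tr}(E^qX^q)\le\Big(1-\frac1{2K}\Big)\Phi .$$

Since $\Phi\le16^qm$, there are $O(Kq)$ iterations for each value of $\mu$, and $\tilde O(1)$ in total.

*Few penalties become small.* Fix a pair $(\theta,T)=(\theta_r,T_r)$ from (5). We show that at all times

$$\#\{j:D_j<\theta/(8K)\}\le2|T|. \tag{11}$$

We may assume that $T$ omits some neuron, so $\theta\le\mu_0$. Let $z$ be the largest number $2^i\lambda$, $i\in\mathbb Z$, with $z\le\theta/(4K)$.

Suppose step 3 halves a group $Q$ whose common penalty is $z$. Apply (10) with $D_j^*=\theta$ off $T$ and $D^*_j=0$ on $T$. The true scores in $Q$ differ by at most a factor 8, so

$$|Q\setminus T|\le2K(z/\theta)|Q|\le|Q|/2.$$

Each neuron leaves the value $z$ at most once. Thus at most $2|T|$ neurons ever fall below $z$, which proves (11).

By (11), $HD^{-1}H^T$ is at most $(8K/\theta_r)HH^T$ plus a positive semidefinite matrix of rank at most $2|T_r|$. Eigenvalue interlacing, (2) and (5) give

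$$\operatorname{df}(HD^{-1/2},r^p)\le2|T_r|+8K\operatorname{df}(H,\theta_rr^p)=\tilde O(Am/r).$$

Rounding down to a power of two extends this to all real $r\in[1,R]$. So Lemma 1 applies at every iteration, and Theorem 3 is proved. $\square$

**Remark.** Under (6) alone, the last term of (7) reflects a general least squares problem hidden in the network. Let $R$ be an integer. Let $B$ be any matrix with $s\le m/(80RL)$ columns, scaled to have norms at most $(mR)^{-1/2}$. Take $h=(e_I,z)$ with $I$ uniform on $\{1,\dots,mR\}$. Independently, let $z$ be zero or a uniform column of $B$, each with probability $1/2$. Then $\|\Sigma\|\le4/(mR)$, and (6) holds with $\nu=1$, $\gamma_*=1/m$ and $A=5$.

With high probability, the first half of the network contains $m/10$ distinct vectors $(e_I,0)$. Each later neuron pairs one of these with a given column of $B$ with probability at least $1/(20Rs)$. So the span contains $\{0\}\times\operatorname{range}B$ with high probability. Fitting a target $(0,y)$ as $\lambda\to0$ then projects $y$ onto the range of $B$.

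## V. Results for Concrete Activation Functions

Fix $d\ge2$. Let the inputs be independent draws from a law of bounded support. Assume this law dominates a positive multiple of Lebesgue measure on the ball $\|x\|\le2$. It is otherwise arbitrary. We consider two kinds of neurons, drawn independently of the inputs.

- **Ridge neurons:** $g=(a\cdot x+b)_+^k$, where $(a,b)$ has a bounded density on $S^{d-1}\times[-1,1]$. The case $k=0$ is the threshold unit and $k=1$ is ReLU. Put $t=2k+1$.
- **Radial neurons:** $g=\exp(-b\|x-a\|)$, the radial function written in [2]. Here $a$ has a bounded density on the unit ball. The scale $b$ is independent of $a$ and lies in a compact subset of $(0,\infty)$. Put $t=d+2$.

In both cases put $\nu=1+t/d$. Constants may depend on $d$, $k$ and these laws, and $m$ tends to infinity.

**Theorem 4.** *With probability $1-o(1)$, $H$ is $(O(L^4),2\nu-1,R)$-graded for $1\le R\le\min\{m,\,cn/(m\log n)\}$. In particular, suppose $n\ge Cm\log n$ and $\nu\le5/2$. Then, for every $\lambda>0$, training takes time*

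$$\tilde O\big(nm+m^{2+\eta}+(m^2/n)^\omega\big)$$

*and memory $\tilde O(n+(m^2/n)^2)$.*

The condition $\nu\le5/2$ holds for threshold and ReLU neurons when $d\ge2$, and for radial neurons when $d\ge4$. For $n\ge m^{5/4}$ the time is $\tilde O(nm)$ without fast matrix multiplication.

*Proof.* Put $\gamma=n\delta^{d+t}$. We prove that

$$\mathbb E\,\ell_\gamma(h)\le C\delta^{-d}\quad(\delta\le1), \tag{12}$$

$$\ell_\gamma(h)\ge c\delta^{-d}\quad\big(C(\log n/n)^{1/d}\le\delta\le c\big). \tag{13}$$

Inequality (12) holds for all inputs in the support. Inequality (13) holds for all neurons, with probability $1-o(1)$ over the inputs. Together they give (6) with $\gamma_*=nm^{-\nu}$, so Theorems 2 and 3 apply. Put $N=t+d+1$.

*Proof of (12).* On a fixed cube of side $O(\delta)$, let $e(g)$ be the best uniform error in approximating $g$ by polynomials of degree below $N$. We claim

$$\mathbb E\,e(g)^2\le C\delta^t. \tag{14}$$

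A ridge neuron has $e(g)=0$ unless its hyperplane meets the cube. That event has probability $O(\delta)$, and then $e(g)=O(\delta^k)$. For a radial neuron centred at distance $\rho$ from the cube, Taylor's theorem gives $e(g)\le C\delta\min(1,\delta/\rho)^{N-1}$. Integrating over the centre proves (14).

Cover the inputs by $O(\delta^{-d})$ cubes of side $\delta$, and let $V\subseteq\mathbb R^n$ consist of the values of piecewise polynomials of degree below $N$. Then $\mathbb E\operatorname{dist}(h,V)^2\le Cn\delta^t$. This bounds the sum of the eigenvalues of $\Sigma$ after the first $\dim V$. Hence $\mathbb E\,\ell_\gamma(h)\le\dim V+Cn\delta^t/\gamma$, which is (12).

*Proof of (13).* By Chernoff's bound on a grid, with probability $1-o(1)$ every ball of radius $\rho\ge C(\log n/n)^{1/d}$ inside $\|x\|\le2$ contains at least $cn\rho^d$ inputs.

Let $z$ be the centre of a radial neuron, or a point of the hyperplane of a ridge neuron with $\|z\|\le3/2$. For radial neurons read $k=1$ below. There is a vector $\psi_z$, supported on the inputs within $\delta$ of $z$, that annihilates polynomials of degree below $N$ and satisfies

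$$\|\psi_z\|_1\le C,\qquad\|\psi_z\|^2\le C/(n\delta^d),\qquad\langle\psi_z,h\rangle\ge c\delta^k .$$

To construct it, rescale to the unit ball and rotate. Up to an additive constant and a factor of order $\delta^k$, the neuron becomes $(u_1)_+^k$ or $-\|u\|+O(\delta)$. Neither profile is a polynomial. Choose unisolvent interpolation nodes, and one more node at which the interpolation error of the profile is nonzero. Take all nodes in the open ball and off $u_1=0$.

By continuity, the error functional stays bounded, and its value stays bounded away from zero, when each node moves within a small fixed ball. Each such ball contains at least $cn\delta^d$ rescaled inputs. Averaging the functional over that many disjoint tuples gives $\pm\psi_z$.

For every $\psi$, the Cauchy–Schwarz inequality gives

$$\ell_\gamma(h)\ge\frac{\langle\psi,h\rangle^2}{\psi^T\Sigma\psi+\gamma\|\psi\|^2}. \tag{15}$$

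For a radial neuron take $\psi=\psi_a$. By (14) the denominator is $O(\delta^{d+2})$, and (13) follows.

For a ridge neuron take $\psi=\sum_z\psi_z$, summed over $J\asymp\delta^{1-d}$ points of its hyperplane that are $3\delta$-separated. Since the parameter density is bounded,

$$\psi^T\Sigma\psi\le C\int_{S^{d-1}}\!\int_{\mathbb R}\Big(\sum_i\psi_i(a\cdot x_i+b)_+^k\Big)^2db\,da=C'\Big|\sum_{i,i'}\psi_i\psi_{i'}\|x_i-x_{i'}\|^{2k+1}\Big|.$$

For the equality, note that the inner sum has compact support in $b$, because the moments of $\psi$ vanish. Integrating by parts $k+1$ times in $b$ gives a constant multiple of $\sum\psi_i\psi_{i'}|a\cdot(x_i-x_{i'})|^{2k+1}$. Then integrate over $a$.

By Taylor's theorem, a pair $z,z'$ contributes at most $C\delta^t(1+\|z-z'\|/\delta)^{t-N}$. The total is $O(J\delta^t)$. Also $\gamma\|\psi\|^2=O(J\delta^t)$. So (15) gives $\ell_\gamma(h)\ge cJ/\delta$, which is (13). $\square$

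A ridge neuron is singular along a whole hyperplane. The data can therefore distinguish two such neurons at distances far below the spacing of the inputs. This removes the term $(m^2/n)^\omega$.

**Theorem 5.** *Consider ridge neurons with $d\ge2k+2$. Fix $\eta>0$ and let $n\ge m^{1+\eta}$. With probability $1-o(1)$, for every $\lambda>0$, training takes time*

$$\tilde O\Big(n^\eta\big((nm)^{d/(d+1)}+n\big)\Big).$$

*Alternatively, it takes time $\tilde O(nm)$ and memory $\tilde O(n)$.*

*Proof.* Fix $\xi>0$ sufficiently small in terms of $\eta$ and $d$. We show that $H$ is $(m^{O(\xi)},2\nu-1,m)$-graded. Let $\Omega$ be the ball $\|x\|\le3/2$, and put

$$\delta=m^{-1/d},\qquad\rho_{ij}=\min_\pm\|(a_i,b_i)\pm(a_j,b_j)\|,$$

$$\rho_j=\min\{\delta,\min_{i\ne j}\rho_{ij}\},\qquad\delta_j=m^{-\xi}\rho_j .$$

*Counting close neurons.* A parameter ball of radius $\rho$ has probability $O(\rho^d)$. By Markov's inequality, the following hold with probability $1-o(1)$:

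- Every $\rho_j$ is at least $m^{-2/d-\xi}$.
- The set $T_r=\{j:\rho_j<(mr)^{-1/d}\}$ has at most $m^{1+\xi}/r$ members, for all dyadic $r\le m$.

With probability $1-o(1)$ we also have, for all $x\in\Omega$ and all $\rho=2^{-i}\delta$ in $[m^{-2/d-\xi},\delta]$,

$$\#\{j:|a_j\cdot x+b_j|\le\delta,\ \rho_j\le\rho\}\le CL^2(1+m^2\delta\rho^d). \tag{16}$$

To prove (16), replace $x$ by a point $z$ of a $\delta$-net and consider the slab of parameters $|a\cdot z+b|\le4\delta$. By Chernoff's bound, each such slab contains $O(m\delta)$ neurons, which settles $\rho=\delta$. Likewise each neuron has $O(L)$ others within distance $\delta$.

For $\rho<\delta$, reveal the neurons in order. While the slab count is $O(m\delta)$, the next neuron falls within $\rho$ of an earlier slab member with probability $O(m\delta\rho^d)$. This happens $O(L+m^2\delta\rho^d)$ times, except with probability $m^{-3}$. Every neuron counted in (16) is within $\rho$ of one of these neurons. A union bound completes the proof of (16).

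*A lower bound in $L^2(\Omega)$.* We use localized ridgelets as test functions, in the spirit of [21]. Choose an integer $N>k$ with $\xi N\ge10$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi^{(N-k-1)}(0)=1$, and a smooth radial bump $\chi\ge0$ supported in $\|x\|\le1/2$. Define

$$\psi_j(x)=\delta_j^{-1/2}\phi^{(N)}\Big(\frac{a_j\cdot x+b_j}{\delta_j}\Big)\chi\big(x-(a_j\cdot x)a_j\big).$$

This function is supported in $\Omega$ and has bounded $L^2$ norm. Writing $g_j$ for the $j$-th neuron, $|\langle\psi_j,g_j\rangle|=c\,\delta_j^{k+1/2}$. We claim that for $i\ne j$,

$$|\langle\psi_j,g_i\rangle|+|\langle\psi_j,\psi_i\rangle|\le Cm^{-10}. \tag{17}$$

Suppose first that the sine of the angle between $a_i$ and $a_j$ is at most $\rho_{ij}/100$. Then $|a_i\cdot x+b_i|\ge\rho_{ij}/2$ on the convex set $\{x\in\Omega:|a_j\cdot x+b_j|\le\delta_j\}$. On this set $g_i$ is a polynomial of degree at most $k$ and $\psi_i=0$. So both inner products vanish.

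Otherwise there is $v\perp a_i$ with $v\cdot a_j=1$ and $\|v\|\le100/\rho_{ij}$. Integrate by parts $N$ times along $v$. Functions of $a_i\cdot x$ are constant in this direction, so the derivatives fall only on the cutoffs. Both inner products are then $O((\delta_j/\rho_{ij})^N)$, which proves (17).

Let $f=\sum_jw_jg_j$. By (17), the Gram matrix of the $\psi_j$ has bounded norm, and

$$\langle f,\psi_j\rangle=\pm c\,\delta_j^{k+1/2}w_j+O(m^{-10}\|w\|_1).$$

Since $\delta_j^{k+1/2}\ge m^{-2}$, we obtain

$$\sum_j\delta_j^{2k+1}w_j^2\le C\|f\|^2_{L^2(\Omega)}. \tag{18}$$

*Passing to the data.* We use the sampling argument of [22]. For $x\in\Omega$, choose a closed ball of diameter $\delta$ in $\Omega$ that contains $x$. Let $K_x$ be the reproducing kernel at $x$ for polynomials of degree at most $k$ on this ball. Then $\|K_x\|_2^2\le Cm$ and $\|K_x\|_1\le C$.

The difference $g_j(x)-\langle K_x,g_j\rangle$ vanishes unless $|a_j\cdot x+b_j|\le\delta$, and it is always $O(\delta^k)$. By the Cauchy–Schwarz inequality, (18) and (16),

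$$\frac{f(x)^2}{\|f\|^2_{L^2(\Omega)}}\le Cm+m^{O(\xi)}\sum_\rho\frac{\delta^{2k}}{\rho^{2k+1}}\big(1+m^2\delta\rho^d\big)\le m^{O(\xi)}\big(m+m^{(2k+2)/d}\big).$$

The sum runs over the dyadic scales in (16). Since $d\ge2k+2$, the right side is $m^{1+O(\xi)}$.

The input law is a mixture in which the uniform law on $\Omega$ has constant weight. Apply (T3) to the inputs drawn from that component, in an orthonormal basis of the span of the $g_j$. Since $n\ge m^{1+\eta}$, with probability $1-o(1)$,

$$\|Hw\|^2\ge cn\|f\|_{L^2(\Omega)}^2\qquad\text{for all }w.$$

By (18), the first condition in (5) holds with $\theta_r=cn\,m^{-t\xi}(mr)^{1-\nu}$. The second follows from (2), (12) and Markov's inequality, with $A=m^{O(\xi)}$.

*Cost.* Apply Theorem 3 with $R=m$, and with $\xi$ in place of $\eta$. Here

$$\frac p2=\frac12+\frac{2k+1}d\le\frac32-\frac1d\le\frac{2d}{d+1}.$$

Direct evaluation now gives the second assertion.

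For the first assertion we use range searching [23]. The weighted sums of $u$ points in $\mathbb R^d$ over $v$ halfspaces can be computed exactly in time $O(((uv)^{d/(d+1)}+u+v)^{1+\xi})$. Expand $(a\cdot x+b)^k$ into monomials. A product with a submatrix of $H^T$ then becomes a bounded number of such computations. The same holds for $H$ by point–hyperplane duality, after dividing each $(a_j,b_j)$ by the largest absolute coordinate of $a_j$. Hence

$$\mathcal T=n^{O(\xi)}\big((nm)^{d/(d+1)}+n\big),\qquad\beta=\frac{2d}{d+1}+O(\xi).$$

Substituting in (7) completes the proof. $\square$

## VI. Conclusions

For independent random neurons, the overlaps of single neurons control those of all subnetworks outside one exceptional set. Under the leverage condition (6), this allows the whole network's solution to be computed recursively from subnetworks, for arbitrarily small regularization. For ReLU neurons in fixed dimension $d\ge4$, under the assumptions of Section V, training costs almost the same as one evaluation.

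The results are asymptotic and stated in exact arithmetic, and we have not tested the algorithms numerically. Section V does not treat analytic activations such as the sigmoid, or neurons that only graze the boundary of the data. Those cases, and the interpolation threshold $n\approx m$, are left for future work.
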